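# Sharp orders of convergence for semidiscrete minimal $L^q$-norm null controls of the one-dimensional heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the semidiscrete duality method of Labbé–Trélat and Nguyen can approximate the minimal $L^q$-norm null control, $2\le q<\infty$, of the heat equation on an interval with Dirichlet control at one end. The schemes are self-adjoint, have dimension $N$, and reproduce the inverse eigenvalues to order $N^{-2}$. Our lower bounds hold for every penalty. They assume a nondegeneracy condition, which every nonzero initial state satisfies on an open dense set of control times. The $L^q$ error is at least of order $N^{-1/q}$ for Galerkin schemes, $N^{-4/(3q)}$ for three-point finite differences, and $N^{-2/q}$ for every scheme of the class. Without penalty, uniform linear finite elements attain the first order and finite differences attain the second. An explicit modified spectral scheme attains the third up to an arbitrarily small loss in the exponent.

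## 1. Introduction

Let $T>0$ and $y_0\in L^2(0,1)$. We are interested in the control system
$$y_t=y_{xx},\qquad y(t,0)=0,\quad y(t,1)=u(t),\qquad y(0,\cdot)=y_0. \tag{1}$$
Fix $2\le q<\infty$ and let $p$ be the conjugate exponent. From now on, $u$ is the control of minimal $L^q(0,T)$ norm for which $y(T)=0$. A discretization in space replaces (1) by a *scheme*
$$\dot y_h=A_hy_h+B_hu_h,\qquad y_h(0)=y_{0h}, \tag{2}$$
with scalar control, in a Euclidean space $X_h$ of dimension $N$. We always take $A_h$ self-adjoint and negative definite.

Labbé and Trélat [7] for $q=2$, and Nguyen [13] for $q>2$, compute controls by minimizing
$$J_{h,\varepsilon}(\psi_h)=\frac1p\int_0^T|B_h^*e^{tA_h}\psi_h|^p\,dt+\frac\varepsilon p\|\psi_h\|^p+\langle e^{TA_h}\psi_h,y_{0h}\rangle$$
with the penalty $\varepsilon=h^\beta$. The minimizer $\varphi_h$ gives the control
$$t\longmapsto\big(|\psi|^{p-2}\psi\big)(T-t),\qquad \psi(t)=B_h^*e^{tA_h}\varphi_h. \tag{3}$$
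The main theorem of [13] asserts weak convergence, along a subsequence, to some null control. Strong convergence to $u$ is stated there under a boundedness condition on $\varphi_h$, and no rate is given for the controls. The experiments of [13] use finite differences with $q=6$, for a variant of (1) with a constant potential and control at both ends. They converge very slowly. We ask how much can be gained by changing the penalty or the scheme.

The terminal error has been reduced considerably by other methods. For finite differences in dimension one, López and Zuazua [8] proved uniform exact null controllability and convergence of the controls; see [1] for variable coefficients and nonuniform meshes. Discrete Carleman estimates give exponentially small final states [3], and Boyer [2] surveys the resulting penalized method. Lü and Wang [9] recently obtained such estimates for fully discrete finite elements, and showed that weak limits of the discrete controls are null controls.

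Less is known about the distance to the minimal control. Micu and Zuazua [11] showed that, for $q=2$ and a single initial mode, its adjoint datum lies in no Sobolev space of negative order. Its oscillations near the final time are documented in [12]. Other null controls, which are not minimal, can be approximated rapidly [10]. Rates for discrete controls of the wave equation are given in [4]. We know of no matching upper and lower bounds for the semidiscrete minimal controls of (1), even for $q=2$.

We prove the following bounds on the $L^q$ error. All schemes satisfy the consistency condition (H1) of Section 4. The lower bounds assume the nondegeneracy condition $\mathcal H>0$ of Section 3.

| Scheme | Lower bound, for any penalty | Order attained with $\varepsilon=0$ |
|---|---|---|
| Galerkin | $N^{-1/q}$ | $N^{-1/q}$, by uniform linear elements or sine series |
| Three-point finite differences | $N^{-4/(3q)}$ | $N^{-4/(3q)}$ |
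| Arbitrary | $N^{-2/q}$ | $N^{-(2-\epsilon)/q}$ for any $\epsilon>0$, by a modified spectral scheme |

For $q=6$ the three exponents are $1/6$, $2/9$ and $1/3$. Finite differences are asymptotically more accurate than every Galerkin scheme of the class, spectral ones included. The reason is that an $N$-dimensional Galerkin scheme misses the trace of the inverse Laplacian by at least $c/N$, and this defect acts on the oscillations of $u$ like a shift in time.

Section 2 recalls the moment method and Section 3 studies the continuous minimal control. The results are stated in Section 4. The general estimates are proved in Section 5 and applied to particular schemes in Section 6. Two lemmas are proved in the Appendix.

## 2. A short review on moment problems

Controls are real and are extended by zero outside $[0,T]$. Exponential sums are considered on $(0,\infty)$ and extended by zero to $t<0$. We write $\|\cdot\|_r$ for the norm of $L^r(\mathbb R)$ and $\hat f(s)=\int f(t)e^{-st}dt$, so that $\hat f(i\xi)$ is the Fourier transform.

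Put $\lambda_k=\pi^2k^2$, $e_k(x)=\sqrt2\sin k\pi x$ and $b_k=-e_k'(1)$. We reverse time in all controls. Then $t\mapsto w(T-t)$ is a null control for (1) if and only if
$$\hat w(\lambda_k)=m_k:=-e^{-\lambda_kT}\langle y_0,e_k\rangle/b_k\qquad(k\ge1). \tag{4}$$
Let $0<\mu_1\le\dots\le\mu_N$ be the eigenvalues of $-A_h$, with orthonormal eigenvectors $e_j^h$. If all $b_j^h=B_h^*e_j^h$ are nonzero, the null controls of (2) are described by
$$\hat w(\mu_j)=m_j^h:=-e^{-\mu_jT}\langle y_{0h},e_j^h\rangle/b_j^h\qquad(1\le j\le N). \tag{5}$$

We use the following theorem of Fattorini and Russell [5]; see also [1]. A finite sequence can always be extended to an infinite one with the same properties.

**Lemma 1.** *Let $(\nu_j)$ be a finite or infinite sequence with $\nu_j\ge cj^2$ and $\nu_{j+1}-\nu_j\ge c>0$. For all $T',\epsilon>0$ there are $f_j\in L^2(0,T')$ with $\hat f_j(\nu_k)=\delta_{jk}$ and $\|f_j\|_2\le Ce^{\epsilon\nu_j}$, where $C$ depends only on $c,T',\epsilon$.*

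Take $T'=\epsilon$, convolve $f_j$ with a smooth probability density supported in $(\epsilon,2\epsilon)$, and renormalize. This gives a biorthogonal family supported in $[\epsilon,3\epsilon]$, with $C^1$ norms at most $Ce^{3\epsilon\nu_j}$. Hence, uniformly over the sequences of Lemma 1:

**(M1)** If $|d_j|\le De^{-a\nu_j}$ with $a>0$, there is $z\in C_c^1(0,T)$ with $\hat z(\nu_j)=d_j$ for all $j$ and $\|z\|_{C^1}\le C_aD$.

**(M2)** Every finite sum $\psi=\sum a_je^{-\nu_jt}$ satisfies $|a_j|\le C_\epsilon e^{\epsilon\nu_j}\|\psi\|_{L^1(0,T)}$ for every $\epsilon>0$.

As in Schwartz's study of real exponentials [15], we use the Blaschke products
$$\Theta(s)=\prod_{k\ge1}\frac{\lambda_k-s}{\lambda_k+s},\qquad \Theta_h(s)=\prod_{j=1}^N\frac{\mu_j-s}{\mu_j+s}.$$
They have modulus one on the imaginary axis. If a function in the Hardy space $H^2$ or $H^\infty$ of the right half-plane vanishes at the zeros of a Blaschke product, with multiplicities, the quotient lies in the same space and has the same norm.

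## 3. Duality

Let $F(a)=|a|^q/q$ and $\Phi(a,b)=F(b)-F(a)-F'(a)(b-a)$. Since $q\ge2$,
$$\Phi(a,b)\asymp\Phi(b,a)\asymp|a|^{q-2}|a-b|^2+|a-b|^q, \tag{6}$$
where $\asymp$ denotes a two-sided bound with positive constants.

By (M1), we can fix a solution $z\in C_c^1(0,T)$ of (4). Thus (4) has a unique solution $v=u(T-\cdot)$ of minimal $L^q$ norm. Put
$$v^0=v-z,\qquad\mathcal V=\int F(v).$$
By minimality and the Hahn–Banach theorem, $F'(v)$ lies in the closed span of the $e^{-\lambda_kt}$ in $L^p(0,T)$. By (M2), it coincides on $(0,T)$ with
$$\phi(t)=\sum_{k\ge1}a_ke^{-\lambda_kt}\quad(t>0),\qquad |a_k|\le C_\epsilon e^{\epsilon\lambda_k}.$$
Moreover, $\phi$ is a limit of finite sums in $L^1\cap L^p(0,\infty)$, and $v$ is bounded on $[T/2,T]$. Define
$$\mathcal H=\sum_{k\ge1}\lambda_ka_km_k+\frac1p|\phi(T)|^p.$$
The proof of Proposition 1 below shows that $\mathcal H=-d\mathcal V/dT$ wherever this derivative exists.

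The next lemma compares a minimizer with its translates, a device familiar from elliptic regularity [14].

**Lemma 2.** *For $\sigma\in\mathbb R$ put*
$$\mathcal E(\sigma)=\int_{\mathbb R}\Phi(v(t),v(t+\sigma))\,dt,\qquad \Gamma(\sigma)=\int_{\mathbb R}\phi(t)v^0(t+\sigma)\,dt.$$
*Then $\mathcal E(\sigma)\le C|\sigma|$ and $|\Gamma(\sigma)|\le C|\sigma|$. Moreover, $\Gamma=0$ on $(-\infty,0]$, and $\Gamma(\sigma)\le-\mathcal H\sigma+C\sigma^2$ for small $\sigma>0$.*

*Proof.* Both functions are bounded, so the two linear bounds need only be proved for small $|\sigma|$. Let $R(\sigma)=\int\phi(t)v(t+\sigma)\,dt$. By (4),
$$R(\sigma)=\sum a_km_ke^{\lambda_k\sigma}\qquad(\sigma\le0),$$
and this series is smooth on $(-\infty,T)$. Since $\int F(v)$ is invariant under translation,
$$\mathcal E(\sigma)=R(0)-R(\sigma)+\int_T^\infty\phi(t)v(t+\sigma)\,dt.$$
This is $O(|\sigma|)$ for $\sigma<0$. By (6), $\mathcal E(\sigma)\asymp\mathcal E(-\sigma)$, so the bound also holds for $\sigma>0$. In that case $\mathcal E(\sigma)=R(0)-R(\sigma)$.

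Since $z$ vanishes near $0$, we have
$$\Gamma(\sigma)=R(\sigma)-\sum a_km_ke^{\lambda_k\sigma}$$
for $\sigma\le0$ and for small $\sigma>0$. This gives the support property and the linear bound on $\Gamma$. For $0<\sigma<T$, Young's inequality gives
$$R(\sigma)\le\frac1p\int_0^{T-\sigma}|\phi|^p+\frac1q\int_0^T|v|^q=R(0)-\frac1p\int_{T-\sigma}^T|\phi|^p.$$
Expanding at $\sigma=0$ proves the last assertion. ∎

## 4. The main results

We consider schemes satisfying the first, or both, of the following assumptions, with fixed $c_0,C_0>0$.

**(H1)** $\ |\mu_j^{-1}-\lambda_j^{-1}|\le C_0N^{-2}$ for $1\le j\le N$.

**(H2)** Consecutive eigenvalues satisfy $\mu_{j+1}-\mu_j\ge c_0$, and for $1\le j\le N$,
$$\mu_j\le C_0j^2,\qquad b_j^h\ne0,\qquad |m_j^h-m_j|\le C_0N^{-2}e^{-c_0j^2}.$$

Constants may depend on $q,T,y_0,c_0,C_0$, but not otherwise on the scheme. Define the *trace defect*
$$\delta_h=\sum_{k\ge1}\frac1{\lambda_k}-\sum_{j=1}^N\frac1{\mu_j}.$$
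Assumption (H1) implies $\mu_j\ge cj^2$ and $|\delta_h|\le C/N$.

**Remark 4.1.** A scheme is *Galerkin* if $X_h\subset H_0^1(0,1)$ carries the $L^2$ inner product and $-A_h$ is defined by the Dirichlet form. This is how $A_h$ is defined in the abstract framework of [13]. By Weyl's inequality, (H1) then follows from the usual $L^2$ error bound $O(N^{-2})$ for the Poisson problem. That bound is assumption $(H_{4.2})$ of [13] with $s=2$ and $N\le C/h$.

Let $E_h=\operatorname{span}\{e^{-\mu_jt}:j\le N\}$ and
$$d_h=\inf_{\psi\in E_h}\big\|v-|\psi|^{p-2}\psi\big\|_{L^q(0,T)}.$$
Every control (3) is at distance at least $d_h$ from $u$. This holds whatever $\varepsilon$, $B_h$ and $y_{0h}$ are, and even if the minimization is stopped early.

Under (H2), let $u_h$ be the exact null control of (2) with minimal $L^q$ norm, and put $v_h=u_h(T-\cdot)$. It is the control (3) for $\varepsilon=0$, so $d_h\le\|u_h-u\|_q$.

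**Theorem 1.** *Let $2\le q<\infty$. There are $c,C,K>0$ such that every scheme satisfying (H1) has the following properties.*

*(i) If $\mathcal H>0$, then $d_h\ge cN^{-2/q}$.*

*(ii) If $\mathcal H>0$ and $\delta_h\ge KN^{-4/3}$, then $d_h\ge c\,\delta_h^{1/q}$. If $\mathcal H>0$ and the scheme is Galerkin, then $d_h\ge cN^{-1/q}$.*

*(iii) If (H2) holds, then*
$$\|u_h-u\|_q\le C\big(|\delta_h|+N^{-4/3}\big)^{1/q}.$$
*If in addition $\mathcal H>0$ and $|\delta_h|\ge KN^{-4/3}$, then $\|u_h-u\|_q\asymp|\delta_h|^{1/q}$.*

The schemes in the next two theorems are written out in Section 6.

**Theorem 2.** *Let $2\le q<\infty$, $h=1/(N+1)$ and $\mathcal H>0$. For the three-point finite difference scheme on the uniform mesh,*
$$d_h\asymp\|u_h-u\|_q\asymp h^{4/(3q)}.$$
*For linear finite elements on the same mesh, and for the sine Galerkin scheme,*
$$d_h\asymp\|u_h-u\|_q\asymp h^{1/q}.$$
*The upper bounds do not require $\mathcal H>0$.*

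**Theorem 3.** *For every $\epsilon>0$ there is an explicit family of schemes with $N\to\infty$, independent of $q$ and $T$, which satisfies (H1), (H2) and*
$$\|u_h-u\|_q\le CN^{-(2-\epsilon)/q}$$
*for all $2\le q<\infty$, $T>0$ and $y_0\in L^2(0,1)$. Here $C$ also depends on $\epsilon$.*

**Remark 4.2.** The upper bounds concern the unpenalized controls. We do not claim them for $\varepsilon=h^\beta$.

The condition $\mathcal H>0$ is generic, and it holds for analytic data. Smoothness of $y_0$ therefore does not remove the lower bounds.

**Proposition 1.** *If $y_0$ is an eigenfunction, then $\mathcal H>0$ for every $T>0$. For every $y_0\ne0$, we have $\mathcal H>0$ for all $T$ in an open dense subset of $(0,\infty)$.*

## 5. Proof of the main results

### 5.1. Three lemmas

Write $\Theta_h(i\xi)/\Theta(i\xi)=e^{i\vartheta(\xi)}$, where
$$\vartheta(\xi)=2\sum_{k\ge1}\arctan\frac\xi{\lambda_k}-2\sum_{j\le N}\arctan\frac\xi{\mu_j}.$$
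Under (H1),
$$\vartheta'(0)=2\delta_h,\qquad|\vartheta''(\xi)|\le CN^{-2}|\xi|^{-1/2}. \tag{7}$$
To see this, set $\mu_k^{-1}=0$ for $k>N$, so that $|\mu_k^{-1}-\lambda_k^{-1}|\le CN^{-2}$ for all $k$. The function $\partial_\xi^2\arctan(\xi x)$ has $x$-derivative bounded by $C\min(|\xi|x^2,|\xi|^{-1})$. The mean value theorem gives
$$|\vartheta''(\xi)|\le CN^{-2}\sum_k\min(|\xi|k^{-4},|\xi|^{-1})\le CN^{-2}|\xi|^{-1/2}.$$

Put $\vartheta_\tau(\xi)=\vartheta(\xi/\tau)$. We call a scale $\tau$ *admissible* if
$$C_1^{-1}N^{-2}\le\tau\le C_1,\qquad|\vartheta_\tau'(0)|\le C_1,\qquad|\vartheta_\tau''(\xi)|\le C_1|\xi|^{-1/2}(1+|\xi|)^n. \tag{8}$$
Here $C_1$ and the integer $n\ge0$ are fixed along the family considered, and later constants may depend on them. By (7), any $\tau\asymp|\delta_h|+N^{-4/3}$ is admissible with $n=0$.

The first lemma transfers solutions of the homogeneous moment problem between (1) and (2).

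**Lemma 3.** *Let $\tau$ be admissible, $l\in\{0,2\}$ and $\chi_l(s)=s^l(1+s)^{-2n-6}$. Define real kernels $k_l^\pm$ by*
$$\hat k_l^\pm(i\xi)=\chi_l(i\tau\xi)e^{\pm i\vartheta(\xi)}.$$

*(a) We have $\int(1+|t|/\tau)|k_l^\pm(t)|\,dt\le C$ and $\int k_0^\pm=1$.*

*(b) If $e^{i\vartheta_\tau}$ converges pointwise along a sequence of schemes and scales, then $\tau k_l^\pm(\tau\,\cdot)$ converges in $L^1((1+|t|)dt)$.*

*(c) Let $f\in L^2(0,T)$ satisfy $\hat f(\lambda_k)=0$ for all $k$. Then $k_l^+*f$ is supported in $[0,\infty)$ and its Laplace transform vanishes at every $\mu_j$. If the $\mu_j$ are distinct, the same holds for $k_l^-$ with the two sequences exchanged.*

*Proof.* The kernel $\tilde k(t)=\tau k_l^\pm(\tau t)$ has Fourier transform $\chi_l(i\xi)e^{\pm i\vartheta_\tau(\xi)}$. By (8), $|\vartheta_\tau'|\le C(1+|\xi|)^{n+1/2}$. So the second derivative of this transform is at most $C(1+|\xi|^{-1/2})(1+|\xi|)^{-3}$, which belongs to $L^{3/2}$. The Hausdorff–Young inequality gives $\|\tilde k\|_\infty+\|t^2\tilde k\|_3\le C$. By Hölder's inequality,
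$$\int_{|t|>L}|t\,\tilde k(t)|\,dt\le CL^{-1/3}.$$
Together with $\chi_0(0)=1$, this proves (a). In (b) the kernels converge uniformly by dominated convergence, and the same tail bound concludes.

In (c), the function $\chi_l(\tau s)\Theta_h(s)\hat f(s)/\Theta(s)$ lies in $H^2$ and vanishes at every $\mu_j$. Its boundary value is the Fourier transform of $k_l^+*f$, so the Paley–Wiener theorem applies. The other case is identical. ∎

The next two lemmas are proved in the Appendix. They require no spectral gap.

**Lemma 4.** *Under (H1), every $\psi\in E_h$ satisfies $|\psi(t)|\le Ce^{-ct}\|\psi\|_{L^1(0,T)}$ for $t\ge T$.*

A *filter* is a real even Schwartz function $G$ whose Fourier transform has compact support. It is a *band filter* if that support avoids $0$. We put $G_\rho(t)=\rho^{-1}G(t/\rho)$.

**Lemma 5.** *Let $G$ be a filter. There are $\kappa,L,C>0$ such that the following hold for $0<\rho\le1$.*

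*(a) $\|G_\rho*v^0\|_{L^q(-\infty,\kappa\sqrt\rho)}\le C\rho^2$.*

*(b) If $G$ is a band filter and $\psi$ is a finite linear combination of exponentials $e^{-\nu_jt}$ with $\nu_j>0$, then*
$$|G_\rho*\psi(t)|\le C\rho^5t^{-6}\|\psi\|_1\qquad\text{for }\ t\ge L\sum_j\min(\nu_j^{-1},\rho).$$

### 5.2. The upper bound

**Lemma 6.** *Under (H1) and (H2), $\|v_h-v\|_q^q\le C\tau$ for every admissible $\tau$.*

*Proof.* We have $\mu_j\asymp j^2$ and $|\mu_j-\lambda_j|\le Cj^4N^{-2}$. Since $z$ vanishes near $0$, it follows from (H2) that $|\hat z(\mu_j)-m_j^h|\le CN^{-2}e^{-c\mu_j}$. By (M1), problem (5) has a solution $z_h\in C_c^1(0,T)$ with
$$\|z_h-z\|_{C^1}\le CN^{-2}. \tag{9}$$
In particular $\|v_h\|_q\le C$. Also $|m_j^h|\le Ce^{-c\mu_j}$. By (M2), $v_h$ is uniformly bounded on $[T/2,T]$, and the proof of the bound on $\mathcal E$ in Lemma 2 applies to $v_h$ with a uniform constant.

Let $k=k_0^+$ and $f=k*v^0$. Since $v^0$ is integrable and bounded near $T$,
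$$\int_T^\infty|f|\le\int_0^\infty|k(\sigma)|\int_{T-\sigma}^T|v^0(t)|\,dt\,d\sigma\le C\tau.$$
By Lemma 3(c), the moments of $f\mathbf 1_{[0,T]}$ at $\mu_j$ are therefore $O(\tau e^{-\mu_jT})$. By (M1), there is $r$ with $\|r\|_{C^1}\le C\tau$ such that
$$w=f\mathbf 1_{[0,T]}+z_h+r$$
solves (5). Uniformly on $[0,T]$,
$$w-k*v=(z-k*z)+(z_h-z)+r=O(\tau). \tag{10}$$

Now $k*v-v=\int k(\sigma)(v(\cdot-\sigma)-v)\,d\sigma$. Apply Hölder's inequality with exponents $2$ and $q$ for the measure $|k|\,d\sigma$. By (6) and Lemma 2,
$$\int\Phi(v,k*v)\le C\int|k(\sigma)|\,\mathcal E(-\sigma)\,d\sigma\le C\tau.$$
Since $\int F'(v)(v(\cdot-\sigma)-v)=-\mathcal E(-\sigma)$, we also have
$$\int F(k*v)-\mathcal V=\int\Phi(v,k*v)-\int k(\sigma)\mathcal E(-\sigma)\,d\sigma\le C\tau.$$
With (10), these estimates give
$$\|w-v\|_q^q\le C\tau,\qquad\int F(w)\le\mathcal V+C\tau.$$

The same construction, starting from $v_h-z_h$ and using $k_0^-$, gives a solution of (4) with cost at most $\int F(v_h)+C\tau$. Thus $\mathcal V\le\int F(v_h)+C\tau$.

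Finally, $F'(v_h)\in E_h$ on $(0,T)$, and $w-v_h$ is orthogonal to $E_h$. Hence
$$c\|w-v_h\|_q^q\le\int\Phi(v_h,w)=\int F(w)-\int F(v_h)\le C\tau.$$
The triangle inequality concludes. ∎

### 5.3. The lower bounds

**Lemma 7.** *Assume $\mathcal H>0$. Consider a sequence of schemes satisfying (H1), and scales $\tau\to0$.*

*(a) If $N^2\tau\to0$, then $\liminf d_h^q/\tau>0$.*

*(b) The same conclusion holds if the scales are admissible and $e^{i\vartheta_\tau(\xi)}$ converges pointwise to $e^{2i\xi}$ or to $\exp\big(i\frac{\sqrt2}{24}\xi|\xi|^{1/2}\big)$.*

*(c) If (H2) holds, the scales are admissible and $e^{i\vartheta_\tau(\xi)}\to e^{-2i\xi}$ pointwise, then $\liminf\|v_h-v\|_q^q/\tau>0$.*

*Proof.* Suppose that the conclusion fails. Along a subsequence there are $\psi\in E_h$ with
$$\eta:=\big\|v-|\psi|^{p-2}\psi\big\|_{L^q(0,T)}=o(\tau^{1/q}).$$
In case (c) we take $\psi=F'(v_h)$ on $(0,T)$. By Lemma 4, $\psi$ is bounded in $L^1\cap L^p(0,\infty)$.

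Put $\Gamma_\tau(\sigma)=\Gamma(\tau\sigma)/\tau$. By Lemma 2, we may assume that $\Gamma_\tau/(1+|\sigma|)$ converges weak-$*$ in $L^\infty$ to $\gamma/(1+|\sigma|)$, where, almost everywhere,
$$\gamma(\sigma)=0\ \ (\sigma<0),\qquad-C\sigma\le\gamma(\sigma)\le-\mathcal H\sigma\ \ (\sigma>0). \tag{11}$$
We will contradict (11) in each case.

*Step 1: estimates at each frequency.* Lemma 2 and (6) give $\|v^0(\cdot+\sigma)-v^0\|_q\le C|\sigma|^{1/q}$. For a filter of integral one, it follows that $\|v^0-G_\rho*v^0\|_q\le C\rho^{1/q}$. Combine this with Lemma 5(a), recalling that $v=v^0$ near $0$. For all $a>0$ we get
$$\|v\|_{L^q(0,a)}\le Ca^{2/q},\qquad\|\phi\|_{L^p(0,a)}\le Ca^{2/p}. \tag{12}$$

Now let $G$ be a band filter. We claim that, for all $\rho>0$,
$$\|G_\rho*v^0\|_q\le C\rho^{1/q},\qquad\|G_\rho*\phi\|_p\le C\rho^{1/p}, \tag{13}$$
$$\|G_\rho*(\phi-\psi)\|_p\le C\eta(\rho^{1/q}+\eta)^{q-2}+C\rho. \tag{14}$$
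The left sides are bounded, so only small $\rho$ matters. The first bound follows from $\int G=0$ and the translation estimate.

For both sequences of exponents, $\sum\min(\nu_j^{-1},\rho)\le C\sqrt\rho$. Lemma 5(b) extends to $\phi$ by density. Hence, for some $L'$, both $G_\rho*\phi$ and $G_\rho*\psi$ are $O(\rho^2)$ in $L^p(L'\sqrt\rho,\infty)$. On the complementary half-line we use the rapid decay of $G$. This yields
$$\|G_\rho*f\|_p\le C\|f\|_{L^p(0,2L'\sqrt\rho)}+C\rho^2\qquad(f=\phi\ \text{ or }\ f=\phi-\psi).$$
So (12) gives the second bound in (13). With $w=|\psi|^{p-2}\psi$, we have on $(0,T)$
$$|\phi-\psi|\le C(|v|+|v-w|)^{q-2}|v-w|.$$
Hölder's inequality and (12) now give (14).

*Step 2: case (a).* Fix a band filter $G$ and $\sigma\in\mathbb R$, and consider
$$I=\int(G_\tau*\psi)(t)\,(G_\tau*v^0)(t+\tau\sigma)\,dt.$$
On $t\le\kappa\sqrt\tau/2$, the second factor is $O(\tau^2)$ in $L^q$ by Lemma 5(a). On $t\ge\kappa\sqrt\tau/2$, the first is $O(\tau^2)$ in $L^p$ by Lemma 5(b), because
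$$\sum_j\min(\mu_j^{-1},\tau)\le N\tau=o(\sqrt\tau).$$
Thus $I=O(\tau^2)$. By (13) and (14), replacing $\psi$ by $\phi$ changes $I$ by $o(\tau)$. The resulting integral is $\tau(G*G*\Gamma_\tau)(\sigma)$.

Hence $G*G*\gamma=0$ for every band filter. The Fourier transform of $\gamma$ is supported at $0$, so $\gamma$ is a polynomial. This contradicts (11).

*Step 3: a second support condition in cases (b) and (c).* Take $k=k_2^+$ in case (b) and $k=k_2^-$ in case (c). Choose a band filter with $\sum_{\rho\in2^{\mathbb Z}}\hat G(i\rho\xi)^3=1$ for $\xi\ne0$. Since $k_2^\pm=\tau^2(k_0^\pm)''$, Lemma 3(a) gives
$$\|k*G_\rho\|_1\le C\min(1,\tau^2/\rho^2).$$
The dyadic decomposition converges in $L^q$. So, for $f\in L^p$ and $g\in L^q$,
$$\Big|\int f\,(k*g)\Big|\le C\sum_{\rho\in2^{\mathbb Z}}\min(1,\tau^2/\rho^2)\,\|G_\rho*f\|_p\,\|G_\rho*g\|_q. \tag{15}$$
The right side is unchanged when $g$ is translated.

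Fix $\sigma\le0$. In case (b), Lemma 3(c) gives $\int\psi(t)(k*v^0)(t+\tau\sigma)\,dt=0$. Therefore, summing the geometric series given by (13)–(15),
$$|(k*\Gamma)(\tau\sigma)|=\Big|\int(\phi-\psi)(t)(k*v^0)(t+\tau\sigma)\,dt\Big|\le C\big(\eta\tau^{1/p}+\tau^{1+1/q}\big)=o(\tau).$$

In case (c), put $v_h^0=v_h-z_h$. Lemma 3(c) gives $\int\phi(t)(k*v_h^0)(t+\tau\sigma)\,dt=0$. By (9), (13) and (15),
$$|(k*\Gamma)(\tau\sigma)|\le C\tau^{1/p}\|v^0-v_h^0\|_q\le C\tau^{1/p}(\eta+N^{-2})=o(\tau).$$

Let $k_\infty$ be the limit of $\tau k(\tau\,\cdot)$ given by Lemma 3(b). In both cases, $g=k_\infty*\gamma$ has at most linear growth and vanishes on $(-\infty,0]$.

*Step 4: the two support conditions are incompatible.* The functions $\hat g$ and $\hat\gamma$ are holomorphic for $\operatorname{Re}s>0$. Their distributional boundary values are the Fourier transforms of $g$ and $\gamma$. For $\xi\neq0$, the function $\hat k_\infty(i\xi)$ is smooth and $\hat g(i\xi)=\hat k_\infty(i\xi)\hat\gamma(i\xi)$.

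On the half-axes $\pm\xi>0$ we have $\hat k_\infty=\chi_2Q_\pm$, where either
$$Q_+(s)=Q_-(s)=e^{2s}\qquad\text{or}\qquad Q_\pm(s)=\exp\Big(\frac{1\mp i}{24}\,s^{3/2}\Big),$$
with the principal branch. A holomorphic function whose distributional boundary value vanishes on a segment is zero. Thus, throughout the right half-plane,
$$\hat g=\chi_2Q_+\hat\gamma=\chi_2Q_-\hat\gamma.$$
By (11), $|\hat\gamma(s)|\ge\mathcal Hs^{-2}$ for real $s>0$. In the first alternative, $|\hat g(s)|$ then tends to infinity as $s\to+\infty$. This is impossible for the Laplace transform of a function of linear growth on $(0,\infty)$. In the second alternative we get $Q_+=Q_-$ on the positive axis, which is false. ∎

### 5.4. Proof of Theorem 1

If (i) fails, there is a sequence of schemes with $N^2d_h^q\to0$. Choose $\tau$ with $d_h^q=o(\tau)$ and $N^2\tau\to0$. This contradicts Lemma 7(a).

The upper bound in (iii) is Lemma 6 with $\tau=|\delta_h|+N^{-4/3}$.

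Suppose that the first assertion of (ii) fails for every $K$ and $c$. Then there is a sequence with $\delta_hN^{4/3}\to\infty$ and $d_h^q=o(\delta_h)$. Since $|\delta_h|\le C/N$, we have $N\to\infty$. The scales $\tau=|\delta_h|$ tend to zero and are admissible. By (7),
$$|\vartheta_\tau(\xi)-2\operatorname{sgn}(\delta_h)\,\xi|\le CN^{-2}\tau^{-3/2}|\xi|^{3/2}\longrightarrow0.$$
This contradicts Lemma 7(b). It also proves the lower bound in (iii) for $\delta_h>0$. For $\delta_h<0$, the same argument applies with Lemma 7(c).

For a Galerkin scheme, the min-max principle gives $\mu_j\ge\lambda_j$. Hence
$$\delta_h\ge\sum_{k>N}\lambda_k^{-1}\ge\frac1{\pi^2(N+1)}.$$
This proves the second assertion of (ii) for large $N$. For bounded $N$ it follows from (i). ∎

### 5.5. Proof of Proposition 1

If $y_0$ is a nonzero multiple of $e_k$, only $m_k$ is nonzero. Then $\mathcal H\ge\lambda_ka_km_k=\lambda_k\|v\|_q^q>0$.

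Let $y_0\ne0$. The function $\mathcal V(T)$ is nonincreasing, since null controls can be extended by zero. If $\mathcal V(T)=\mathcal V(T')$ with $T<T'$, such an extension is optimal at time $T'$. Its function $\phi$ vanishes on an interval, hence everywhere by analyticity, and so $y_0=0$. Thus $\mathcal V$ is strictly decreasing.

Let $\phi,a_k,m_k$ correspond to $T$. Testing the optimal control at time $T'$ against $\phi$ and using Young's inequality gives
$$\mathcal V(T')\ge\sum a_km_ke^{-\lambda_k(T'-T)}-\frac1p\int_0^{T'}|\phi|^p,$$
with equality at $T'=T$. By (M2), uniformly for $T,T'$ in a compact subinterval of $(0,\infty)$,
$$\mathcal V(T')\ge\mathcal V(T)-\mathcal H(T)(T'-T)-C(T'-T)^2.$$
So $\mathcal V(T)+CT^2$ is convex there, with the nondecreasing subgradient $2CT-\mathcal H(T)$. In particular, $\mathcal V$ is locally Lipschitz and $\mathcal V'=-\mathcal H$ wherever $\mathcal V'$ exists.

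By strict decrease, every open interval contains a point where $\mathcal H>0$. By monotonicity of the subgradient, $\mathcal H>0$ on a left neighbourhood of that point. ∎

## 6. Application to particular discretizations

### 6.1. Finite differences and Galerkin schemes: proof of Theorem 2

Let $h=1/(N+1)$, and let $I_h$ denote piecewise linear interpolation at the nodes $jh$. The finite difference scheme is
$$\dot Y_j=h^{-2}(Y_{j+1}-2Y_j+Y_{j-1})\quad(1\le j\le N),\qquad Y_0=0,\quad Y_{N+1}=u_h.$$
The initial value $Y_j(0)$ is $h^{-1}$ times the integral of $y_0$ against the $j$-th hat function. Then
$$\mu_j=\frac4{h^2}\sin^2\frac{j\pi h}2,\qquad m_j^h=\frac{(-1)^je^{-\mu_jT}\langle y_0,I_he_j\rangle}{\sqrt2\,h^{-1}\sin j\pi h}. \tag{16}$$
Assumption (H1) holds because $\sin^{-2}x-x^{-2}$ is bounded on $(0,\pi/2)$. Assumption (H2) follows from
$$4j^2\le\mu_j\le\lambda_j,\qquad\mu_{j+1}-\mu_j\ge4,\qquad h^{-1}\sin j\pi h\ge2,$$
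$$|\mu_j-\lambda_j|+|h^{-1}\sin j\pi h-j\pi|+\|I_he_j-e_j\|_{L^2}\le Cj^4h^2.$$

Euler's product and the formula for Chebyshev polynomials give
$$D(s):=\prod_k\Big(1+\frac s{\lambda_k}\Big)=\frac{\sinh\sqrt s}{\sqrt s},\qquad D_h(s):=\prod_j\Big(1+\frac s{\mu_j}\Big)=\frac{h\sinh\omega}{\sinh h\omega},$$
where $\omega=\frac2h\operatorname{arsinh}\frac{h\sqrt s}2$. Comparing derivatives at $s=0$ gives $\delta_h=h^2/6$. Thus $\tau=h^{4/3}$ is admissible, and Lemma 6 gives the upper bound.

Fix $\xi\ne0$ and put $s=i\xi/\tau$. As $h\to0$,
$$\omega=\sqrt s-\frac{h^2s^{3/2}}{24}+O(h^4|s|^{5/2})=\sqrt s-\frac{(i\xi)^{3/2}}{24}+o(1).$$
Also $\operatorname{Re}\sqrt s\to\infty$ and $\sinh h\omega\sim h\sqrt s$. Hence $D_h(s)/D(s)\to\exp(-(i\xi)^{3/2}/24)$, and
$$e^{i\vartheta_\tau(\xi)}=\frac{D(s)\,D_h(-s)}{D_h(s)\,D(-s)}\longrightarrow\exp\Big(i\frac{\sqrt2}{24}\,\xi|\xi|^{1/2}\Big).$$
Lemma 7(b) gives $d_h^q\ge ch^{4/3}$ for small $h$. Theorem 1(i) covers the finitely many remaining meshes.

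The two Galerkin schemes are defined by
$$\langle\dot y_h,\zeta\rangle+\langle\partial_xy_h,\zeta'\rangle=-u_h(t)\,\zeta'(1)\qquad(\zeta\in X_h),$$
with $y_{0h}$ the orthogonal projection of $y_0$. For $X_h=\operatorname{span}(e_1,\dots,e_N)$, we have $\mu_j=\lambda_j$ and $m_j^h=m_j$, so (H1) and (H2) hold.

For linear finite elements, $\mu_j^{-1}$ equals its finite difference value minus $h^2/6$. This preserves (H1), increases the gaps, and multiplies each eigenvalue by at most $3$. The formula for $m_j^h$ in (16) holds with the new $\mu_j$, so (H2) holds as before. In this case $\delta_h=h/6$.

In both cases $\delta_h\asymp h$, and Theorem 1(ii) and (iii) conclude. ∎

### 6.2. A nearly optimal scheme: proof of Theorem 3

We keep the first $M$ eigenvalues and replace all the others by $O(M)$ numbers with almost the same inverse power sums.

Fix an integer $r\ge1$ with $1/(2r+1)\le\epsilon$. Let $x_1,\dots,x_r\in(0,1)$ and $W_1,\dots,W_r>0$ be the nodes and weights of Gaussian quadrature for the measure $\frac12x^{-1/2}dx$ on $(0,1)$. Then
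$$\sum_{i=1}^rW_ix_i^{l-1}=\frac1{2l-1}\qquad(1\le l\le2r). \tag{17}$$
For large $M$, let $(\mu_j)_{j\le N}$ be the increasing arrangement of $\lambda_1,\dots,\lambda_M$ and of the numbers
$$\frac{\pi^2M^2}{x_i}+m,\qquad1\le i\le r,\quad m=1,\dots,\Big\lfloor\frac{MW_i}{x_i}\Big\rfloor.$$
On $X_h=\operatorname{span}(e_1,\dots,e_N)$, put
$$A_he_j=-\mu_je_j,\qquad B_h^*e_j=b_j,\qquad y_{0h}=\sum_{j\le N}\langle y_0,e_j\rangle e_j.$$
We have $N\asymp M$, all gaps are at least $1$, and $\mu_j\asymp\lambda_j\asymp M^2$ for $M<j\le N$. For these $j$, both $m_j$ and $m_j^h$ are $O(e^{-\pi^2M^2T})$. For $j\le M$ they coincide. Thus (H1) and (H2) hold.

Let $S_l=\sum_{k>M}\lambda_k^{-l}-\sum_{M<j\le N}\mu_j^{-l}$. For all $l\ge1$ we have $|S_l|\le CM(\pi M)^{-2l}$. For $l\le2r$, comparison with an integral and (17) show that each of the two sums equals
$$(\pi M)^{-2l}\Big(\frac M{2l-1}+O(1)\Big).$$
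So $S_l=O(M^{-2l})$ for $l\le 2r$. In particular $\delta_h=S_1=O(M^{-2})$.

For $|\xi|\le M^2$,
$$\vartheta(\xi)=2\sum_{l\text{ odd}}(-1)^{(l-1)/2}\frac{S_l\,\xi^l}l,$$
and therefore
$$|\vartheta''(\xi)|\le CM^{-4}+CM^{-4r-1}|\xi|^{2r-1}.$$
This also holds for $|\xi|\ge M^2$, where (7) gives $|\vartheta''|\le CM^{-3}$.

Take $\tau=M^{-2+1/(2r+1)}$, so that $\tau^{2r+1}=M^{-4r-1}$. Then $|\vartheta_\tau''(\xi)|\le C(1+|\xi|^{2r-1})$, and $\tau$ is admissible with $n=2r$. Lemma 6 gives $\|u_h-u\|_q^q\le C\tau\le CN^{-2+\epsilon}$. ∎

## Appendix: proof of Lemmas 4 and 5

*Proof of Lemma 4.* We use a Gevrey cutoff, as in the flatness method [10]. Let $\mu_j\ge c_1j^2$ and
$$P(s)=\prod_j(1+s/\mu_j)=\sum_mp_ms^m.$$
Comparison with Euler's product gives $0\le p_m\le C^m/(2m+1)!$. Let $g$ be the solution of $P(\partial_t)g=\delta_0$ supported in $[0,\infty)$. For $t>0$,
$$g(t)=\frac1{2\pi i}\int\frac{e^{st}}{P(s)}\,ds,$$
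along the rays $s=-c_1/2+re^{\pm3\pi i/4}$, $r\ge0$, oriented upwards.

On these rays $|1+s/\mu_j|\ge\max(1/3,\,1-|s|/\mu_j)$. Hence
$$|P(s)|^{-1}\le\prod_j(1+4|s|/\mu_j)\le e^{C\sqrt{|s|}}.$$
Differentiating under the integral gives $|g^{(m)}(t)|\le C^{m+1}m!\,e^{-c_1t/2}$ for $t\ge T/2$.

Choose $\zeta$ equal to $0$ for $t\le T/4$ and to $1$ for $t\ge T/2$, with $|\zeta^{(m)}|\le C^{m+1}(m!)^{3/2}$. For $t_0\ge T$, the function $f(t)=\zeta(t)g(t_0-t)$ has compact support and satisfies $P(-\partial_t)f=\delta_{t_0}+w$. Here $w$ is supported in $[T/4,T/2]$, and
$$|w|\le e^{-c_1t_0/2}\sum_m\frac{C^{m+1}(m!)^{3/2}}{(2m+1)!}\le C'e^{-c_1t_0/2}.$$
Since $P(\partial_t)\psi=0$ on $(0,\infty)$, we get $\psi(t_0)=-\int w\psi$. ∎

*Proof of Lemma 5.* Let $\alpha\in C_c^\infty(\mathbb R)$ and $\Lambda>0$. Suppose that $\Psi$ is holomorphic near $[0,1]+i\operatorname{supp}\alpha$, and that $|\Psi(x+i\xi)|\le e^{-\Lambda x}$ on that set. Then
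$$\Big|\int\alpha(\xi)\Psi(i\xi)\,d\xi\Big|\le C_\alpha\Lambda^{-6}. \tag{18}$$
This is the standard device of almost analytic extension; see [6, §3.1]. Take a smooth $\zeta$ equal to $1$ near $0$ and to $0$ near $1$, and put
$$\tilde\alpha(x,\xi)=\zeta(x)\sum_{j=0}^5\alpha^{(j)}(\xi)\frac{(-ix)^j}{j!}.$$
Then $(\partial_x+i\partial_\xi)\tilde\alpha=O(x^5)$. The integral in (18) equals $-\iint\Psi\,(\partial_x+i\partial_\xi)\tilde\alpha\,dx\,d\xi$, which proves (18).

Below, $s=(x+i\xi)/\rho$, with $0\le x\le1$ and $\xi$ in the support of $\alpha(\xi)=\hat G(i\xi)$.

(a) Since $\hat v^0$ vanishes at every $\lambda_k$, we have $|\hat v^0(s)|\le\|v^0\|_1|\Theta(s)|$. Since $|s|\le C/\rho$,
$$|\Theta(s)|^2=\prod_k\Big(1-\frac{4\lambda_k\operatorname{Re}s}{|\lambda_k+s|^2}\Big)\le\exp\Big(-4\operatorname{Re}s\sum_k\frac{\lambda_k}{(\lambda_k+C/\rho)^2}\Big)\le e^{-4\kappa\sqrt\rho\operatorname{Re}s}$$
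for some $\kappa>0$. Apply Fourier inversion and (18) to the entire function $e^{st}\hat v^0(s)$. For $t<2\kappa\sqrt\rho$ this gives
$$|G_\rho*v^0(t)|\le C\rho^5(2\kappa\sqrt\rho-t)^{-6}.$$
Taking the $L^q$ norm over $t\le\kappa\sqrt\rho$ proves (a).

(b) Let $\Theta_\nu$ be the Blaschke product with zeros $\nu_j$. The rational function $\Theta_\nu(s)\hat\psi(-s)$ has no pole in the closed right half-plane and vanishes at infinity. By the maximum principle, it is bounded there by $\|\psi\|_1$.

Since $\xi$ stays away from $0$, we have $|\nu_j-s|^2\ge c(\nu_j^2+\rho^{-2})$. With $\ell=\sum_j\min(\nu_j^{-1},\rho)$, it follows that
$$|\Theta_\nu(s)|^{-2}=\prod_j\Big(1+\frac{4\nu_j\operatorname{Re}s}{|\nu_j-s|^2}\Big)\le e^{L\ell\operatorname{Re}s},$$
where $L$ depends only on $G$. For $t\ge L\ell$ we get $|e^{-st}\hat\psi(-s)|\le\|\psi\|_1e^{-t\operatorname{Re}s/2}$. Fourier inversion and (18), with $\Lambda=t/(2\rho)$, prove (b). ∎

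## 7. Conclusion

For the one-dimensional problem (1), under (H1) and $\mathcal H>0$, no choice of penalty takes the duality method beyond order $1/q$ with a Galerkin scheme, or beyond order $4/(3q)$ with three-point finite differences. Both orders are attained without penalty. Over all self-adjoint schemes satisfying (H1), the supremum of the attainable orders is exactly $2/q$.

We do not know whether this supremum is attained. The degenerate case $\mathcal H=0$, the endpoint $q=\infty$ and higher space dimensions are not treated here.
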